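# Orthogonal Matching Pursuit on Expanders: Linear Iteration Bounds without Restricted Isometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Dictionaries supported on expander graphs are cheap to store, and orthogonal matching pursuit (OMP) decodes them well in experiments. The existing guarantee for OMP on these dictionaries, however, needs more than $k$ nonzeros per column and more than $k^2$ rows to recover $k$-sparse codes. We remove this quadratic barrier. Let $\varepsilon$ be the expansion parameter of the mask and $\beta$ the flatness of the weights. If $\beta^2\varepsilon\le 1/5$ on sets of $21k$ columns, then on every input, $20k$ steps of OMP fit the data at least as well as the best $k$-sparse code. Noiseless codes are recovered exactly. This holds with $O(k\log(n/k))$ rows and $O(\log(n/k))$ nonzeros per column, although the restricted isometry property in $\ell_2$ can fail. At fixed column degree, $O(k)$ steps suffice whenever $\beta^2\varepsilon<1/4$. If row degrees are also bounded, they suffice throughout the identifiable range $\beta^2\varepsilon<1/2$. Without that bound there is a second transition: above $2-\sqrt3\approx0.268$, we construct expander dictionaries on which OMP needs $e^{\Omega(k)}$ steps.

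## 1 Introduction

A sparse autoencoder (SAE) explains a network activation by a few columns of an overcomplete dictionary $W\in\mathbb R^{m\times n}$. Mendoza-Smith (2026) proposed *Expander SAEs*, in which each column has only $d$ learned entries, placed on the edges of an expander graph. That paper proves that $k$-sparse codes are identifiable when $2\beta^2\varepsilon<1$. It also finds that OMP reconstructs better than the other decoders tested.

Its guarantee for OMP requires the much stronger condition $\beta^2\varepsilon(2k+1)<1$. In an overcomplete dictionary two columns share a row, so $\varepsilon\ge1/(2d)$. The condition therefore forces $d>k$ and $m>k^2$, which excludes the small degrees that make the architecture useful. This leaves a basic question: **is constant expansion enough for OMP?** We answer it with the following results.

- **Linear iteration bounds.** On every sufficiently good lossless expander, $O(k)$ steps of unmodified OMP match the best $k$-term error, with constant one and with no model for the signal or the noise (Theorem 3.1).

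- **Constant degree and linear sparsity.** On a random mask of any fixed degree $d\ge3$ and fixed overcompleteness, OMP recovers all codes of sparsity up to a constant fraction of $m$. This holds simultaneously for all weights bounded by a constant below $1/\sqrt2$, and $1/\sqrt2$ is sharp (Corollary 3.2).

- **An exponential lower bound.** Identifiability alone does not make OMP efficient. At large fixed degree, the worst-case number of steps changes from linear to exponential as $\beta^2\varepsilon$ crosses the interval $[1/4,\,2-\sqrt3]$ (Theorem 3.3).

**Related work.** Coherence guarantees for OMP go back to Tropp (2004). Zhang (2011) proved recovery in $O(k)$ steps under the restricted isometry property in $\ell_2$ (RIP-2); see also Wang and Shim (2016) and Cohen, Dahmen and DeVore (2017). Livshitz and Temlyakov (2014) and Temlyakov (2014) weakened RIP-2 to unconditionality and $\ell_1$-incoherence conditions. To give a uniform $O(k)$ bound, all of these need each column to stay a constant distance from the span of $O(k)$ others. Expanders need not have this property, and random sparse biregular matrices violate it (Guruswami, Manohar and Mosheiff, 2022).

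Recovery from expanders is known for basis pursuit (Berinde et al., 2008) and for specialised combinatorial algorithms (Indyk and Ružić, 2008; Jafarpour et al., 2009; Mendoza-Smith and Tanner, 2017). To our knowledge, no earlier result derives uniform recovery by OMP from constant expansion.

Two of our ingredients are borrowed. Assigning rows to columns through Hall's theorem follows the analysis of LP decoding by Feldman et al. (2007). The one-step estimate (A.4) is a weighted form of an inequality of Shalev-Shwartz, Srebro and Zhang (2010), also given as Lemma A.3 of Zhang (2011).

## 2 Background

A *decoder* is a matrix $W\in\mathbb R^{m\times n}$ whose columns $w_j$ have unit $\ell_2$ norm and are supported on a binary mask with $d$ ones per column. Write $\Gamma(J)$ for the set of mask rows met by the columns in $J$. The mask is a *$(K,\varepsilon,d)$-expander* if
$$|\Gamma(J)|\ge(1-\varepsilon)d|J|\qquad\text{whenever }|J|\le K.$$
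Let $\Delta$ be its largest row degree. Following Mendoza-Smith (2026), the *flatness* is $\beta=\sqrt d\max_{i,j}|W_{ij}|$. In our positive results $\beta$ may be replaced by any upper bound. When $\beta^2\varepsilon<1/2$ we put
$$\alpha=\beta^2\varepsilon,\qquad \vartheta=\frac{\alpha}{1-\alpha}<1,\qquad \Lambda=\frac{1-\alpha}{(1-2\alpha)^2}.$$

For a centred activation $y\in\mathbb R^m$, the best $k$-term error is
$$\sigma_k(y)=\min_{\|x\|_0\le k}\|y-Wx\|_2 .$$
OMP starts from $T_0=\emptyset$ and $r_0=y$. Step $s$ adds to $T_{s-1}$ an index $j_s$ maximising $|\langle w_j,r_{s-1}\rangle|$, with ties broken arbitrarily. It then computes the least-squares code $\hat x_s$ supported on $T_s$ and the residual $r_s=y-W\hat x_s$. If all correlations vanish, the iterates stay fixed from then on.

### 2.1 Expansion does not give restricted isometry

Take a column $w_0$, and through each of its $d$ rows pass $b$ further columns that are otherwise disjoint. Give all nonzero entries the value $1/\sqrt d$. The graph is a tree, so it expands with $\varepsilon=1/d$. Nevertheless,
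$$\Big\|w_0-\frac1b\sum_{j\ne0}w_j\Big\|_2^2=\frac{d-1}{b}.$$
This is the first level of the tree vectors of Guruswami et al. (2022). It shows the danger for OMP. Wrong columns that have already been selected can nearly span a correct column. The correct column then has small correlation with the residual, and more wrong columns may be selected.

## 3 Decoding with OMP

### 3.1 Constant expansion suffices

**Theorem 3.1 (OMP on weighted expanders).** *Let $k\ge1$, and let $W$ be a decoder supported on a $(k+t,\varepsilon,d)$-expander with $\alpha=\beta^2\varepsilon<1/2$. Assume one of the following.*

*(a) $4\Lambda\vartheta^2<1$, that is, $\alpha<0.2334\ldots$, and $\displaystyle t\ge\frac{4\Lambda}{1-4\Lambda\vartheta^2}\,k$.*

*(b) $\alpha<1/4$ and $\displaystyle t\ge\frac{300\,d}{(1-4\alpha)^2}\,k$.*

*(c) $t\ge8\Lambda(d\Delta)^p\,k$, where $p=p(\alpha)$ is the least nonnegative integer with $8\Lambda\vartheta^{2p+2}\le1$.*

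*Then for every $y\in\mathbb R^m$,*
$$\|y-W\hat x_t\|_2\le\sigma_k(y).\tag{1}$$
*Moreover, if $y=Wx+e$ with $x$ $k$-sparse, then*
$$\|\hat x_t-x\|_1\le2\sqrt{\Lambda(k+t)}\,\|e\|_2.\tag{2}$$
*In particular, $\hat x_t=x$ when $e=0$.*

Part (a) allows $t=11k$ when $\alpha\le1/6$ and $t=20k$ when $\alpha\le1/5$, whatever the values of $d$, $\Delta$, $m$ and $n$. Part (c) reaches the identifiability threshold $\alpha=1/2$, at which two columns may coincide.

The proof, in Appendix A, measures the feedback described in Section 2.1. Each correct column $j$ receives a weight $D_j$, which is large if other columns can hide it. A potential argument shows that OMP reaches (1) within $4\sum_jD_j$ steps, rounded up. A single weight can be of order $t$, but expansion bounds the *sum* by $\Lambda k+\Lambda\vartheta^2t$. Each wrong selection thus pays for at most $4\Lambda\vartheta^2$ further steps, and the process dies out when this number is below one.

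The proof uses expansion only for subsets of the reference support together with $T_t$. It also covers the signed selection rule used in the implementation of Mendoza-Smith (2026), provided the reference codes are nonnegative.

### 3.2 Random masks need only logarithmic or constant degree

**Corollary 3.2 (Random masks).** *Let the columns of the mask be independent uniform $d$-subsets of $[m]$.*

*(a) Let $\beta_0\ge1$, $21k\le n$, $d\ge10\beta_0^2\log(en/k)$ and $m\ge800\beta_0^2dk$. With probability $1-O(1/n)$, every decoder on the mask with $\beta\le\beta_0$ satisfies (1) and (2) with $t=20k$.*

*(b) Fix $d\ge3$, $\lambda\ge1$ and $\mu<1/\sqrt2$, and let $n\le\lambda m$. There are constants $\rho,C>0$ such that the following holds with probability tending to one as $m\to\infty$. For every $k\le\rho m$, every decoder on the mask with $\max|W_{ij}|\le\mu$ satisfies (1) and (2) with $t=\lceil Ck\log^C(m/k)\rceil$.*

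Both statements are uniform over the weights, so training may depend on the mask in any way. In (b), $t=O(k)$ when $k/m$ is fixed.

The constant $1/\sqrt2$ cannot be improved. If $n\ge2m$, every mask with $d\ge2$ carries a decoder with entries in $\{0,\pm1/\sqrt2\}$ for which two distinct $O(\log m)$-sparse codes have the same image. Appendix B proves this and the corollary.

### 3.3 Slightly weaker expansion can cost exponentially many steps

**Theorem 3.3 (Exponential lower bound).** *For every $\alpha_1>2-\sqrt3$ there are constants $d,\varepsilon,c>0$ with the following property. For all sufficiently large $k$ and every $K$, there are a decoder $W$ and a $k$-sparse code $x$ such that:*

- *$n\ge2m$, the mask is a $(K,\varepsilon,d)$-expander, and $\beta^2\varepsilon<\alpha_1$;*
- *on input $Wx$, OMP has $r_t\ne0$ for all $t\le e^{ck}$, however ties are broken.*

*The flatness $\beta$ can be taken arbitrarily close to $1$.*

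For $\alpha_1\le1/2$ and $K\ge2k$, all $k$-sparse codes of these decoders are identifiable. The failure therefore belongs to OMP itself, and the dependence on $\Delta$ in Theorem 3.1(c) cannot be removed.

The construction, in Appendix C, runs in phases. After an initial phase of constant size, each phase spends a constant number of correct columns. They are hidden by the wrong columns of the previous phase, and they cause OMP to select a constant factor more wrong columns than before.

## 4 Conclusion

Constant expansion and flatness are enough for OMP to match the best $k$-term approximation in $O(k)$ steps. Expander dictionaries therefore admit uniform OMP guarantees with the same order of rows as dense Gaussian dictionaries.

Our results have three limitations. For unbounded row degree, the window $1/4\le\beta^2\varepsilon\le2-\sqrt3$ remains open. The lower bound uses a few small weights in each column, so it does not settle the threshold for exactly binary matrices. Finally, the upper bounds allow more than $k$ selections, and their constants do not certify the finite configurations trained by Mendoza-Smith (2026).

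## Appendix A. Upper bounds for OMP

This appendix proves Theorem 3.1 from two lemmas. The first turns expansion into a weighted lower bound on $\|Wz\|_2$. The second turns any such bound into a bound on the number of steps. Call two columns adjacent if they share a mask row, and let $\operatorname{dist}$ be the resulting graph distance.

### A.1 Expansion bounds the total weight

**Lemma A.1 (Weighted lower bound).** *Let $\alpha<1/2$ and $S\subseteq U\subseteq[n]$. Suppose $|\Gamma(J)|\ge(1-\varepsilon)d|J|$ for all $J\subseteq U$. Then there are weights $D_j>0$, $j\in S$, such that*
$$\sum_{j\in S}\frac{z_j^2}{D_j}\le\|Wz\|_2^2\quad\text{for all $z$ supported on $U$},\tag{A.1}$$
$$\sum_{j\in S}D_j\le\Lambda\sum_{\ell\in U}\vartheta^{2\operatorname{dist}(\ell,S)}.\tag{A.2}$$

*Proof.* All column indices range over $U$. By the fractional Hall theorem (max-flow min-cut), there are $\pi_{ij}\ge0$ on the mask edges with
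$$\sum_i\pi_{ij}=(1-\varepsilon)d,\qquad\sum_j\pi_{ij}\le1.$$
In particular, $\sum_{i\in\Gamma(j)}(1-\pi_{ij})=\varepsilon d$. Define
$$o_j=\sum_i\pi_{ij}W_{ij}^2,\qquad E_{j\ell}=\sum_i\pi_{ij}|W_{ij}W_{i\ell}|\ \ (j\ne\ell),\qquad E_{jj}=0.$$
Since $W_{ij}^2\le\beta^2/d$ and the columns have unit norm,
$$o_j\ge1-\alpha,\qquad\sum_jE_{j\ell}\le\frac{\beta^2}{d}\sum_{i\in\Gamma(\ell)}(1-\pi_{i\ell})=\alpha.$$
Thus $N=E/(1-\alpha)$ has column sums at most $\vartheta<1$, and $R=\sum_{q\ge0}N^q$ converges.

Given $z$, put $\nu_j^2=\sum_i\pi_{ij}(Wz)_i^2$, so that $\|\nu\|_2\le\|Wz\|_2$. Expanding $\sum_i\pi_{ij}W_{ij}(Wz)_i$ and applying Cauchy–Schwarz gives
$$o_j|z_j|\le\sqrt{o_j}\,\nu_j+\sum_\ell E_{j\ell}|z_\ell|.$$
Hence $|z|\le(1-\alpha)^{-1/2}\nu+N|z|$ entrywise. Iterating yields $|z|\le(1-\alpha)^{-1/2}R\nu$.

Set $\phi_\ell=\sum_{j\in S}R_{j\ell}$ and $D_j=(R\phi)_j/(1-\alpha)$. For $j\in S$ we have $D_j\ge1$, and Cauchy–Schwarz gives
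$$z_j^2\le D_j\sum_{\ell:\,\phi_\ell>0}R_{j\ell}\,\nu_\ell^2/\phi_\ell.$$
Dividing by $D_j$ and summing over $S$ proves (A.1).

The column sums of $N^q$ are at most $\vartheta^q$, and $(N^q)_{j\ell}=0$ when $q<\operatorname{dist}(j,\ell)$. Therefore
$$\sum_{j\in S}D_j=\frac{\|\phi\|_2^2}{1-\alpha},\qquad\phi_\ell\le\frac{\vartheta^{\operatorname{dist}(\ell,S)}}{1-\vartheta}.\tag{A.3}$$
Since $(1-\alpha)(1-\vartheta)^2=1/\Lambda$, this proves (A.2). ∎

### A.2 The total weight bounds the number of steps

Let $\delta_s\le1$ be the squared distance from $w_{j_s}$ to the span of the previously selected columns.

**Lemma A.2 (Potential bound).** *Let $x$ have support $S$, and suppose $\|r_t\|_2>\|y-Wx\|_2$. If (A.1) holds with $U=S\cup T_t$, then $\delta_1,\dots,\delta_t>0$ and*
$$t\le\sum_{s=1}^t\frac1{\delta_s}<4\sum_{j\in S}D_j.$$

*Proof.* Put $e=y-Wx$. For $0\le s\le t$, let $c_s=\max_j|\langle w_j,r_s\rangle|$ and
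$$Q_s=\|r_s\|_2^2-\|e\|_2^2>0,\qquad X_s=\sum_{j\in S\setminus T_s}|x_j|,\qquad Y_s=\sum_{j\in S\setminus T_s}\frac{x_j^2}{D_j}.$$
The residual is orthogonal to the selected columns, and $r_s-e=W(x-\hat x_s)$. Together with (A.1), this gives
$$2c_sX_s\ge2\langle r_s,Wx\rangle=Q_s+\|r_s-e\|_2^2\ge Q_s+Y_s.\tag{A.4}$$
In particular, $c_s>0$ and $X_s>0$. For $s<t$ it follows that $\delta_{s+1}>0$ and $Q_s-Q_{s+1}=c_s^2/\delta_{s+1}$.

Consider the potential $V_s=X_s^2/(Q_s+Y_s)$. By (A.4),
$$\frac{X_s^2}{Q_{s+1}+Y_s}-V_s\ge\frac{X_s^2(Q_s-Q_{s+1})}{(Q_s+Y_s)^2}\ge\frac1{4\delta_{s+1}}.$$
If $j=j_{s+1}\notin S$, the first fraction equals $V_{s+1}$. If $j\in S$, Cauchy–Schwarz bounds it by
$$\frac{(X_{s+1}+|x_j|)^2}{(Q_{s+1}+Y_{s+1})+x_j^2/D_j}\le V_{s+1}+D_j.$$
Summing over $s$,
$$\sum_{s=1}^t\frac1{4\delta_s}\le V_t-V_0+\sum_{j\in S\cap T_t}D_j.$$
Finally, $V_0>0$ and $V_t\le X_t^2/Y_t\le\sum_{j\in S\setminus T_t}D_j$. ∎

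For $x\ge0$, (A.4) also holds with $c_s=\max_{j\notin T_s}\langle w_j,r_s\rangle$. This justifies the remark on signed selection in Section 3.1.

### A.3 Proof of Theorem 3.1

Suppose (1) fails. Let $x$ attain $\sigma_k(y)$, let $S$ be its support, and apply both lemmas with $U=S\cup T_t$.

**Part (a).** At most $t$ columns of $U$ lie outside $S$, so $t<4\Lambda(k+\vartheta^2t)$. This contradicts the hypothesis.

**Part (c).** Let $\mathcal B_p(S)$ be the set of columns within distance $p$ of $S$. Then $t<4\Lambda(|\mathcal B_p(S)|+\vartheta^{2p+2}t)$, and the choice of $p$ gives
$$t<8\Lambda|\mathcal B_p(S)|.\tag{A.5}$$
Since $|\mathcal B_p(S)|\le(d\Delta)^pk$, this is again a contradiction.

**Part (b).** Here we use that columns which hide $S$ must share its few rows, and so have smaller $\delta_s$. Put
$$b_\ell=\sum_{i\in\Gamma(S)}W_{i\ell}^2,\qquad b=\sum_{\ell\in T_t}b_\ell.$$

We first sharpen the bound on the weights. For $\ell\in U\setminus S$, let $a_\ell=\sum_{j\in S}E_{j\ell}$. Then $a_\ell\le\alpha$, and Cauchy–Schwarz gives
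$$a_\ell\le\frac\beta{\sqrt d}\sum_{i\in\Gamma(S)\cap\Gamma(\ell)}(1-\pi_{i\ell})|W_{i\ell}|\le\sqrt{\alpha b_\ell}.$$
From $R=I+RN$ and (A.3),
$$(1-\alpha)\phi_\ell=\sum_j\phi_jE_{j\ell}\le\frac{a_\ell(1-\alpha)+(\alpha-a_\ell)\alpha}{1-2\alpha}=a_\ell+\frac{\alpha^2}{1-2\alpha}.$$
Let $\xi=\min(1,2\sqrt{b_\ell})$. Because $\alpha<1/4$, we have $a_\ell\le\sqrt\alpha\,\xi/2$ and $\alpha^2/(1-2\alpha)\le\sqrt\alpha/4$. Hence $\phi_\ell\le\sqrt\alpha(2\xi+1)/3$. On $[0,1]$ we have $(2\xi+1)^2\le3(2+\xi^2)$, so $\phi_\ell^2\le\alpha(2+4b_\ell)/3$. Using (A.3) and $\Lambda\le3$,
$$3\sum_{j\in S}D_j\le9k+4\alpha\,\frac{2t+4b}{3}.\tag{A.6}$$

We next sharpen the bound on the number of steps. The Gram matrix of the selected columns has trace $t$ and determinant $\prod_s\delta_s$. Its $kd$ largest eigenvalues sum to at least $b$, by Ky Fan's principle applied to $W_{T_t}W_{T_t}^\top$ and the at most $kd$ coordinates in $\Gamma(S)$. Apply concavity of the logarithm to these eigenvalues and $\log v\le v-1$ to the others. This gives
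$$\sum_s\log\frac{4\delta_s}3\le kd\log\frac{4t}{3kd}+\frac43(t-b)-(t-kd).$$
Since $1/v\ge1-\log v$,
$$\frac34\sum_s\frac1{\delta_s}\ge\frac{2t+4b}3-kd\log\frac{4t}{kd}.\tag{A.7}$$

Put $\tau=t/(kd)\ge1$. Lemma A.2, (A.6) and (A.7) imply
$$\tfrac23(1-4\alpha)\tau<9+\log(4\tau)\le11\sqrt\tau.$$
Thus $\tau<273/(1-4\alpha)^2$, a contradiction. This completes the proof of (1).

**Code error.** Put $z=\hat x_t-x$. By (1), $\|Wz\|_2\le\|r_t\|_2+\|e\|_2\le2\|e\|_2$. Lemma A.1 with $S=U=\operatorname{supp}z$, followed by Cauchy–Schwarz, gives $\|z\|_1^2\le\Lambda(k+t)\|Wz\|_2^2$. This is (2). ∎

## Appendix B. Random masks

This appendix derives Corollary 3.2 from standard union bounds.

**Expansion.** Reveal the edges of $s\le m/d$ columns one at a time. Each edge hits an earlier column with conditional probability at most $ds/m$. For $K\le\varepsilon m/d$, the probability that the mask is not a $(K,\varepsilon,d)$-expander is therefore at most
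$$\sum_{s=1}^K\left[\frac{en}{s}\Big(\frac{eds}{\varepsilon m}\Big)^{\varepsilon d}\right]^s.\tag{B.1}$$

**Proof of (a).** Take $\varepsilon=1/(5\beta_0^2)$ and $K=21k$. The hypotheses give $m\ge e^2dK/\varepsilon$ and $\varepsilon d\ge2\log(en/K)\ge2$. The bracket in (B.1) is then at most $s/(en)$, and the sum is $O(1/n)$. Apply Theorem 3.1(a) with $\alpha=1/5$. ∎

**Proof of (b).** We have $\beta^2\le d\mu^2$. Choose $\varepsilon\in(1/d,1)$ with $\alpha:=d\mu^2\varepsilon<1/2$. The bracket in (B.1) is $O((s/m)^{\varepsilon d-1})$. For a small constant $\rho_0$, the mask is thus a $(\rho_0m,\varepsilon,d)$-expander with probability $1-o(1)$.

The total degree $Z$ of a fixed set of $s$ rows is a sum of $n$ independent variables in $[0,d]$, each of mean $ds/m$. Hence $\mathbb E\,e^{Z/d}\le e^{2\lambda s}$. By a union bound, with probability $1-O(1/m)$, every set of $s$ rows meets at most $2ds(\lambda+\log(em/s))$ columns, for all $s$. Iterating this bound gives
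$$|\mathcal B_p(S)|\le k\big[2d^2(\lambda+\log(em/k))\big]^p\qquad\text{whenever }|S|\le k.$$
Choose $C$ large enough that the stated $t$ contradicts (A.5). Then choose $\rho$ small enough that $k+t\le\rho_0m$ for all $k\le\rho m$. This proves (1), and (2) follows as before. ∎

**Sharpness.** In each column choose two mask rows and give them the entries $1/\sqrt2$ and $-1/\sqrt2$. The columns are then the oriented edges of a multigraph with $m$ vertices and at least $2m$ edges. It has a subgraph of minimum degree at least three, and hence a cycle of length $O(\log m)$. The cycle gives an $O(\log m)$-sparse null vector. ∎

## Appendix C. The exponential lower bound

This appendix proves Theorem 3.3. We first build a finite quadratic model of one phase, in which the wrong selections have almost three times the mass of the correct ones. We then realise the model inside an expander and chain many copies of it. Notation is local to this appendix.

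### C.1 A finite model of one phase

The model has $2N$ *items*. Odd items will become groups of wrong columns, called *decoys*. Even items will become correct columns, called *targets*.

**Lemma C.1 (One-phase model).** *For every $\kappa\in(1,3)$ there are an integer $N$, a positive definite $H\in\mathbb R^{2N\times2N}$, masses $\mu_i>0$ and a vector $\xi\in\mathbb R^{2N}$ such that*
$$\mu_i=1\text{ and }\xi_i=0\text{ for odd }i,\qquad\sum_{i\text{ even}}\mu_i<N/\kappa,$$
*and the following holds. Put $G=H+\operatorname{diag}(1/\mu_i)$. For $0\le i\le2N$, define $z^i$ by $z^i_l=\xi_l$ for $l>i$ and $(Gz^i)_l=0$ for $l\le i$. Let $g^i=Gz^i$. Then, with an empty maximum equal to zero,*
$$g^{i-1}_i>\max_{l>i}|g^{i-1}_l|\quad\text{for all }i\ge1,\tag{C.1}$$
$$-z^i_i>\max_{l>i}|g^i_l|\quad\text{for odd }i.\tag{C.2}$$

*Proof.* We prescribe the vectors $g^i$ first and solve for $G$ afterwards. It suffices to obtain total even mass $N/\kappa+O(1)$ for all $N$, since $\kappa$ may first be increased slightly.

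**Step 1: two power series.** Choose $\rho>0$ so that, with $L=1+\rho$,
$$1+\kappa\rho^2<L,\qquad(1+\kappa)L^2/4<L.\tag{C.3}$$
This is possible because $\kappa<3$, and it forces $\rho<1$. Write $T_w(\zeta)=(1-w)\zeta/(1-w\zeta)$. For small $\eta>0$, put $w=1-\eta$, $q=1-\eta^2$ and
$$\varphi=\rho\zeta+\tau T_w,\qquad\theta=1-\frac{LT_q+\tau T_w}{L-\rho\zeta},$$
where $\tau$ is fixed by $\theta(q)=0$. As $\eta\to0$ we have $T_q(q)\to1/2$ and $T_w(q)\to1$, so $\tau\to\tau_0=(1-\rho)/2>0$.

The series $1/(L-\rho\zeta)$ has positive coefficients summing to one. For small $\eta$, the Taylor coefficients therefore satisfy $\varphi_0=0$, $\theta_0=1$ and $-1<\theta_l<0$ for $l\ge1$.

We claim that for small $\eta$,
$$\max_{|\zeta|=1}\big(|\theta|^2+\kappa|\varphi|^2\big)<L.\tag{C.4}$$
On the unit circle, $1/T_w=1+(\bar\zeta-1)/\eta$ and $1/T_q=1+(\bar\zeta-1)/\eta^2$. The images of the circle under $T_w$ and $T_q$ converge to the circle $|T-\frac12|=\frac12$. Take any sequence $(\eta,\zeta)$ with $\eta\to0$, and pass to a subsequence on which $|1-\zeta|/\eta$ and $T_w$ have limits. There are three cases.

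- If $|1-\zeta|/\eta\to\infty$, then $T_w,T_q\to0$. The expression in (C.4) tends to $1+\kappa\rho^2$.
- If $|1-\zeta|/\eta\to0$, then $T_w\to1$, $\varphi\to L/2$ and $\theta=L(\frac12-T_q)+o(1)$. The expression tends to $(1+\kappa)L^2/4$.
- Otherwise $\zeta\to1$, $T_q\to0$ and $T_w\to T$ with $|T|^2=\operatorname{Re}T$. The limit $|1-\tau_0T|^2+\kappa|\rho+\tau_0T|^2$ is affine in $\operatorname{Re}T\in[0,1]$, so it lies between the previous two values.

By (C.3), this proves (C.4). Fix such an $\eta$, and define
$$b=\frac1{1-\zeta},\qquad a=b+\rho,\qquad a'=q(\zeta a-\varphi),\qquad b'=q(\zeta b+\theta).$$
Since $a=(L-\rho\zeta)/(1-\zeta)$ and $1-T_q=(1-\zeta)/(1-q\zeta)$,
$$a\theta+b\varphi=\frac L{1-q\zeta},\qquad a'\theta+b'\varphi=\frac{Lq\zeta}{1-q\zeta}.\tag{C.5}$$
We have $a_0=L$, and all other coefficients of $a$ and $b$ equal $1$. Also $a'_0=0$ and $b'_0=q$, and all other coefficients of $a'$ and $b'$ lie in $(0,q)$.

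**Step 2: an infinite model.** For $f,s\ge1$, define sequences by their entries at the coordinates $(2l-1,2l)$, all unlisted entries being zero:
$$\begin{aligned}
v^f&:\ q^f(\theta_{f-l},\varphi_{f-l})&&(1\le l\le f),\\
g^{2s-2}&:\ q^s(a_{l-s},b_{l-s})&&(l\ge s),\\
g^{2s-1}&:\ q^s(a'_{l-s},b'_{l-s})&&(l\ge s).
\end{aligned}$$
The sequence $v^f$ ends at coordinate $2f-1$, where it equals $q^f$. The sequence $g^i$ is nonnegative and vanishes on the first $i$ coordinates. Its entry at $i+1$ strictly exceeds each later entry. Every entry of $g^{2s-1}$ is at most $q^{s+1}$.

Put $E_f=Lq^{2f}$. Comparing coefficients in (C.5) gives
$$\langle g^i,v^f\rangle=E_f\qquad(i<2f-1).\tag{C.6}$$
Let $\|z\|_*^2=\sum_{i\text{ odd}}z_i^2+\kappa\sum_{i\text{ even}}z_i^2$. By Parseval's identity and (C.4), there is $\chi<1$ such that every bounded sequence $(c_f)$ satisfies
$$\Big\|\sum_fc_fv^f\Big\|_*^2\le\chi\sum_fc_f^2E_f.\tag{C.7}$$
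The entries of $\sum_fv^f$ at $(2l-1,2l)$ are $q^l(\theta(q),\varphi(q))=(0,q^l\varphi(q))$, and $\varphi(q)>0$.

**Step 3: truncation.** Let $v^*=\sum_{f>N}v^f$ and $E_*=\sum_{f>N}E_f$. From coordinate $2N$ onwards, $v^*$ agrees with $\sum_fv^f$. Merge all these coordinates into a single coordinate $2N$. There, give $v^*$ the sum of its merged entries, and give each $g^i$ with $i<2N$ the $v^*$-weighted average of its merged entries. Set
$$\mu_{2l}=\frac1\kappa\ \ (l<N),\qquad\mu_{2N}=\frac{1+q}{\kappa(1-q)}.$$
The total even mass is $N/\kappa+O(1)$.

Merging preserves the inner products of the $g^i$ with $v^1,\dots,v^N,v^*$. By the choice of $\mu_{2N}$, it turns $\|\cdot\|_*^2$ on their span into $\sum_iz_i^2/\mu_i$. The merged $g^i$ satisfy (C.1), and the entries of $g^{2s-1}$ still lie in $[0,q^{s+1}]$. The vector $\xi=v^1+\dots+v^N+v^*$ vanishes on odd coordinates.

**Step 4: the matrix.** The vectors $g^0,\dots,g^{2N-1}$ form a triangular basis. Define $\delta^1,\dots,\delta^{2N}$ by
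$$\langle g^j,\delta^i\rangle=\mathbf 1[j<i]\qquad(0\le j<2N).\tag{C.8}$$
Then $\delta^i$ is supported on the first $i$ coordinates. By (C.6), $v^f=E_f\delta^{2f-1}$ and $v^*=E_*\delta^{2N}$. Put $e_{2f-1}=E_f$, $e_{2N}=E_*$, and $e_i=0$ for the other even $i$. Then
$$\xi=\sum_ie_i\delta^i,\qquad C:=\sum_ie_i\,\delta^i(\delta^i)^\top\prec\operatorname{diag}(\mu).$$
The last inequality holds because, by (C.7), the matrix with columns $\sqrt{e_i}\operatorname{diag}(\mu)^{-1/2}\delta^i$ has norm below one.

Now replace each zero $e_i$ by a small positive number, and adjust $\delta^{2N}$ so that $\xi$ is unchanged. Recompute the $g^j$ from (C.8). Each $g^j$ still vanishes on the first $j$ coordinates. By continuity, (C.1), the bound $\|g^{2s-1}\|_\infty<q^s$ and the inequality $C\prec\operatorname{diag}(\mu)$ all persist.

The matrix $C$ is now positive definite. Set $G=C^{-1}$, so that $H=G-\operatorname{diag}(1/\mu_i)\succ0$. By (C.8),
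$$Cg^j=\xi-\sum_{i\le j}e_i\delta^i.$$
This vector satisfies the equations defining $z^j$, so it equals $z^j$. For $j=2s-1$ it gives $-z^j_j=q^s$, which proves (C.2). ∎

### C.2 The dictionary

**Constants.** Choose a rational $\varepsilon_0$ with $2-\sqrt3<\varepsilon_0<\min(\alpha_1,1/3)$, and put $\gamma=\varepsilon_0/(1-2\varepsilon_0)$. Then $1/3<\gamma^2<1$. Apply Lemma C.1 with some $\kappa\in(\gamma^{-2},3)$.

Let $d_0$ be a large, sufficiently divisible integer, and set
$$f=\varepsilon_0d_0,\qquad P=2(d_0-2f),\qquad\omega=\frac{d_0-f}2,\qquad d=d_0+2N+1.$$
For large $d_0$ we can fix a growth rate $\lambda$ with
$$1<\lambda<\kappa\gamma^2\frac{\omega}{\omega+1}.\tag{C.9}$$
Write $f/P=\gamma/2=A/B$ with positive integers $A<B$. Put $u_p=B\lceil u\lambda^p\rceil$ for $p=0,\dots,R$. Below, $o(1)$ refers to $u\to\infty$, uniformly in $p$ and $R$. We eventually fix $u$ as a large constant.

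**Plates.** A *plate* is a set of $P$ rows, labelled equally often by each $A$-subset of $[B]$. Its $b$-th *footprint* consists of the rows whose label contains $b$. Each footprint has $f$ rows, and each row lies in $A$ footprints. Any two footprints meet in the same number $f'<f$ of rows.

**Columns.** Columns come in pairs. Phase $p\ge1$ has one target pair for each even item and $u_p$ decoy pairs for each odd item. It also has $2N$ *hub rows* of its own, carrying vectors $h_1,\dots,h_{2N}$ with Gram matrix $(\omega/u_p)H$. Phase $0$ is the same, except that it has no targets and all its $h_i$ are zero.

Both columns of a pair for item $i$ equal $h_i$ on the hub rows of their phase. On one row reserved for the pair, they have the opposite entries $\pm\sqrt{1-\|h_i\|^2}$. Their other $d_0$ entries are as follows.

- A **target pair** has its own plate. One column is $1$ on one half of the plate, and the other is $1$ on the other half. On $2f$ further rows reserved for the pair, one column is $+1$ and the other is $-1$.
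- In a **decoy pair**, each column is $1$ on $d_0-f$ private rows. On one footprint $F$, one column is $+1$ and the other is $-1$.

To choose the footprints, split the decoy pairs of each item into bundles of $B$. A bundle uses the $B$ footprints of one plate. To the plate of target $i$ in phase $p+1$, assign whole bundles from phase $p$ containing
$$M_i=(1+o(1))\frac{\omega+1}{\omega\gamma^2}\,\mu_iu_{p+1}\tag{C.10}$$
pairs in total. By (C.9) and Lemma C.1, $\sum_iM_i<Nu_p$, so there are enough pairs. All remaining bundles receive fresh plates.

**Expansion and flatness.** Assign to each decoy its private rows. Assign to each target its half of the plate and $f$ of the $2f$ reserved rows. Every column then owns $d_0-f$ distinct rows, so every set of columns expands with $\varepsilon=1-(d_0-f)/d$.

All columns have squared norm $d_0+1$, so $\beta^2=d/(d_0+1)$ after normalisation. As $d_0\to\infty$, we have $\beta\to1$ and $\varepsilon\to\varepsilon_0$. We may thus assume $\beta^2\varepsilon<\alpha_1$. A common scaling does not affect the selections of OMP, so we continue with the unnormalised columns.

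**The input.** Write a pair as $\mathbf s\pm\mathbf t$. For a target, $\mathbf s=h_i+\frac12\mathbf 1_{\rm plate}$. For a decoy,
$$\mathbf s=h_i+\mathbf s^\circ,\qquad\mathbf t=\mathbf 1_F+\mathbf t^\circ,\qquad\|\mathbf s^\circ\|^2=\omega,\qquad\|\mathbf t^\circ\|^2=\omega+1-\|h_i\|^2.$$
The vectors $\mathbf s^\circ$ and $\mathbf t^\circ$ are orthogonal, and they live on rows used by no other pair.

Let $y_0$ be the sum of the vectors $\mathbf s$ of phase $0$. For $p\ge1$, let $y_p=\sum_{i\text{ even}}\xi_i\mathbf s_i$, summed over the targets of phase $p$. The input is
$$y=\sum_{p=0}^R\epsilon^p\,y_p,$$
where $\epsilon>0$ is chosen last. Its code has at most $2N(u_0+R)$ nonzero entries.

### C.3 OMP selects every column

Call a selection order *regular* if it takes the phases in order, takes the items of each phase $p\ge1$ in order, and takes the two columns of each pair consecutively.

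**Lemma C.2 (Regular selection).** *Let $u$ be large. Suppose the selected columns form an initial segment of a regular order, and the next column is due to come from phase $p$. Let $r$ be the least-squares residual of $y_p$. Then every column maximising $|\langle w,r\rangle|$ extends the segment regularly, and the maximum is positive.*

*Proof.* Let $\mathcal G_p$ consist of the vectors $\mathbf t$ of the decoys of phase $p-1$, the vectors $\mathbf s,\mathbf t$ of the targets of phase $p$, and the vectors $\mathbf s$ of the decoys of phase $p$. Different families $\mathcal G_p$ are mutually orthogonal.

We use the following consequence of the Woodbury identity. If $v,v'$ are supported on a plate, and some decoy vectors $\mathbf t$ on that plate are projected out, the inner product of $v$ and $v'$ becomes
$$v^\top(I+\Sigma)^{-1}v',\qquad\Sigma=\sum\frac{\mathbf 1_F\mathbf 1_F^\top}{\|\mathbf t^\circ\|^2},\tag{C.11}$$
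where the sum runs over the projected vectors.

**Case 1: only complete pairs have been selected.** Then $r\in\operatorname{span}\mathcal G_p$. It is orthogonal to all later phases and to the decoy vectors $\mathbf t$ of phase $p$. If $p=0$, every unselected column of phase $0$ has correlation $\omega$, and we are done.

Let $p\ge1$, and first project out the decoy vectors $\mathbf t$ of phase $p-1$. On the plate of target $i$, the all-ones vector is an eigenvector of $\Sigma$, because each bundle covers the plate evenly. Its eigenvalue is $(1+o(1))M_if^2/(P(\omega+1))$. By (C.10) and (C.11), the squared norm of $\frac12\mathbf 1_{\rm plate}$ becomes
$$(1+o(1))\frac{\omega+1}{\gamma^2M_i}=\frac{\omega}{u_p\mu_i'},\qquad\mu_i'=\mu_i+o(1).$$
The target's vector $\mathbf t$ sums to zero on the plate. After projection, it therefore remains orthogonal to all the other vectors $\mathbf s,\mathbf t$ of phase $p$. Hence $r$ is a combination of the projected vectors $\mathbf s$, and both columns of an unselected pair have correlation $\langle\mathbf s,r\rangle$.

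The strict inequalities (C.1) and (C.2) persist when the even masses $\mu_i$ are replaced by $\mu_i'$. We use $G$, $z^i$ and $g^i$ for this perturbed model.

Let $z_l$ be the total coefficient of item $l$ in $r$. The selected pairs of a decoy item share this coefficient equally, by symmetry. Thus
$$\|r\|^2=\frac{\omega}{u_p}\Big(z^\top Hz+\sum_l\frac{z_l^2}{m_l}\Big).$$
Here $m_l=\mu'_l$ for a target, and $m_l$ is the selected fraction for a decoy item. Untouched decoy items have $z_l=0$ and are omitted from the sum. Up to the factor $\omega/u_p$, an unselected column of item $l$ has correlation $(Gz)_l$ if it is a target and $(Hz)_l$ if it is a decoy. These two expressions agree for untouched decoy items.

If item $i$ is about to start, then $z=z^{i-1}$, and (C.1) gives the claim. Suppose instead that a fraction $m_i\in(0,1)$ of the decoy item $i$ has been selected. Then $z$ is the unique solution of
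$$z_l=\xi_l\ \ (l>i),\qquad(Gz)_l=0\ \ (l<i),\qquad(Hz)_i+z_i/m_i=0.$$
The first two conditions hold on the whole segment from $z^{i-1}$ to $z^i$. The left side of the third equals $g_i^{i-1}>0$ at one end and $(1/m_i-1)z_i^i<0$ at the other. So $z$ lies on the segment.

The inequality $(Hz)_i>\max_{l>i}|(Gz)_l|$ holds at the two ends, by (C.1) and (C.2). By convexity it holds throughout. The next column therefore belongs to item $i$.

**Case 2: one column $w=\mathbf s\pm\mathbf t$ of a pair has just been selected.** Let $r^-$ be the preceding residual, and let a tilde denote projection orthogonal to the columns selected before $w$. By Case 1, $\tilde{\mathbf s}\perp\tilde{\mathbf t}$, and both columns of the pair had the maximal correlation $c>0$. Hence
$$r=r^--c'\tilde w,\qquad c'=\frac{c}{\|\tilde{\mathbf s}\|^2+\|\tilde{\mathbf t}\|^2}.$$
The partner of $w$ now has correlation
$$c+c'\big(\|\tilde{\mathbf t}\|^2-\|\tilde{\mathbf s}\|^2\big)=2c'\|\tilde{\mathbf t}\|^2.\tag{C.12}$$
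Any other unselected column $w'$ has absolute correlation at most $|\langle w',r^-\rangle|+c'|\langle w',\tilde w\rangle|$, and the first term is at most $c$.

If $w$ is a target, then $\|\tilde{\mathbf s}\|=o(1)$, $\|\tilde{\mathbf t}\|^2\ge2f$ and $\langle w',\tilde{\mathbf t}\rangle=0$. The partner is the unique maximiser.

If $w$ is a decoy with footprint $F$, then $\|h_i\|=o(1)$ gives
$$\|\tilde{\mathbf t}\|^2-\|\tilde{\mathbf s}\|^2=\|\tilde{\mathbf 1}_F\|^2+1+o(1),\qquad|\langle w',\tilde w\rangle|\le|\langle w',\tilde{\mathbf 1}_F\rangle|+o(1).$$
The inner product $\langle w',\tilde{\mathbf 1}_F\rangle$ vanishes unless $w'$ meets the plate of $F$. Two kinds of competitor remain.

- *A target of the next phase.* Here $\langle w',r^-\rangle=0$, and $|\langle w',\tilde{\mathbf 1}_F\rangle|\le\sqrt{(d_0-2f)f}\le\omega$. Since $\|\tilde{\mathbf t}\|^2\ge\omega$, the partner wins by (C.12).

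- *A decoy with a footprint $F'$ on the same plate.* It suffices to show $|\langle\tilde{\mathbf 1}_{F'},\tilde{\mathbf 1}_F\rangle|\le\|\tilde{\mathbf 1}_F\|^2$. The footprints have Gram matrix $\Phi=(f-f')I+f'\mathbf 1\mathbf 1^\top$. By (C.11), their projected Gram matrix is $(\Phi^{-1}+D)^{-1}$ for a nonnegative diagonal matrix $D$. Now
$$\Phi^{-1}=\frac1{f-f'}\Big(I-\frac{f'}{f-f'+Bf'}\mathbf 1\mathbf 1^\top\Big)$$
is strictly diagonally dominant, and so is $\Phi^{-1}+D$. Let $v$ be column $b$ of the inverse. For $j\ne b$, the equation $((\Phi^{-1}+D)v)_j=0$ forces $|v_j|<\|v\|_\infty$. Thus the diagonal entry is the largest in absolute value, as required. ∎

### C.4 Proof of Theorem 3.3

Fix $u$ large enough for Lemma C.2. Given a large $k$, take $R=\lfloor k/(2N)\rfloor-u_0$, so that the code of $y$ is $k$-sparse.

During phase $p$ of a regular order, the vectors $y_0,\dots,y_{p-1}$ lie in the selected span. The residual of $y$ is therefore $\epsilon^p(r+O(\epsilon))$, with $r$ as in Lemma C.2. There are finitely many regular initial segments. In each, the lemma gives a strict gap between the maximal correlation and that of every column which would break regularity.

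For small enough $\epsilon$, every run of OMP on $y$ is thus regular and has a nonzero residual until it has selected every column. There are more than $\lambda^R\ge e^{ck}$ columns, for a constant $c>0$.

It remains to make the dictionary overcomplete. Since $\varepsilon d>1$, (B.1) provides a $(K,\varepsilon,d)$-expander with $m'$ rows and $3m'$ columns for all large $m'$. Normalise the construction, and append this expander on new rows with entries $1/\sqrt d$. For large $m'$ the result has $n\ge2m$, with the same expansion and flatness bounds. The new columns are orthogonal to every residual, so they do not change the run. ∎
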